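# Path jumping and jamming of long-step algorithms based on the Gauss-Newton direction

Claude

*Autonomous unpublished manuscript*

Key words: Interior-point method, Semidefinite programming, Gauss-Newton, Wide neighbourhood, Schatten norm.
MSC: 65K05, 90C51, 90C22.

**Abstract**

The Gauss-Newton algorithm of Kruk and Wolkowicz follows the central path of a semidefinite program by short, undamped steps and does not enforce positive definiteness. We study what happens when the steps are long. Accepting a step because it reduces the merit function, as they proposed, can lead to a maximizer of the objective. For undamped steps with nonincreasing targets from a positive definite start, the Schatten norm test $\|ZX-\mu I\|_p\le\beta\mu$ guarantees positive definiteness, for some $\beta>0$ independent of the dimension, if and only if $p\le4$. In the spectral norm neighbourhood, however small its radius, damping does not help. On some problems of large order, one step from the central path reaches a point of this neighbourhood where all Gauss-Newton sequences jam, whatever their step lengths, provided they stay in the cone or in the neighbourhood and do not aim above the current complementarity level. All our examples are strictly feasible and have a unique, strictly complementary solution.

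## 1 The Gauss-Newton direction and the cone

This paper concerns long steps along the Gauss-Newton direction of [11]. Kruk and Wolkowicz [12] analysed a short-step algorithm that never requires its iterates to be positive definite. They asserted that its step rule, which needs a singular value estimate, can be replaced by trial and error on the merit function. They also set the goal of a polynomial algorithm that is not confined to a narrow neighbourhood of the central path. We show in Theorem 2.1 that the trial and error scheme can converge to a wrong answer. The main results are Theorems 2.3 and 3.1, which identify the Schatten norms in which a small residual can replace a test of definiteness, and Theorem 3.4, which shows that the usual wide neighbourhood algorithm with this direction need not converge to a solution.

We consider the pair

$$\min\{\langle C,X\rangle \mid \mathcal A(X)=b,\ X\in\mathbb S^n_+\},\qquad \max\{\langle b,y\rangle\mid \mathcal A^*(y)+Z=C,\ Z\in\mathbb S^n_+\},\tag{1}$$

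where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear. The Schatten norm $\|B\|_p$ is the $\ell_p$ norm of the singular values of $B$. Thus $\|B\|=\|B\|_2$ is the Frobenius norm and $\|B\|_\infty$ is the spectral norm. We write $B_{\rm s}=(B+B^t)/2$ and $B_{\rm a}=(B-B^t)/2$.

**Assumptions 1.1** *These are the standing hypotheses of [12].*

- *Both problems in (1) are strictly feasible.*
- *$\mathcal A$ is onto.*
- *The pair (1) has exactly one optimal solution, and it is strictly complementary.*

For $s=(X,y,Z)$ let

$$F_\mu(s):=\begin{bmatrix}r_D\\ r_P\\ ZX-\mu I\end{bmatrix},\qquad r_D:=\mathcal A^*(y)+Z-C,\quad r_P:=\mathcal A(X)-b.$$

The positive definite zeros $s_\mu$ of $F_\mu$ form the central path. A point is *linearly feasible* if $r_D$ and $r_P$ vanish. It is *regular* if the Jacobian $F'(s)$, which does not depend on $\mu$, has full column rank. When $X$ is invertible, an element of the kernel of $F'(s)$ has $\langle dX,dZ\rangle=0$ and $dZ=-Z\,dX\,X^{-1}$, so that

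$$\operatorname{trace}(dX\,Z\,dX\,X^{-1})=0.\tag{2}$$

Hence positive definite points are regular. Under Assumptions 1.1 the optimal solution is regular too [11], [12, Lemma 1.1].

At a regular point, the Gauss-Newton direction with target $\nu$ is $ds(s,\nu):=-F'(s)^\dagger F_\nu(s)$. The linearized system is overdetermined, and much of our analysis concerns the residual

$$M:=Z\,dX+dZ\,X+ZX-\nu I.\tag{3}$$

**Algorithm 1** Gauss-Newton with full steps and an acceptance test

| | |
|---|---|
| Given $\mu_0>0$ and $s_0$ with $X_0,Z_0\succ0$ | {Initial iterate} |
| **for** $k=0,1,\dots$ **do** | |
| Choose $0<\mu_{k+1}\le\mu_k$ | {Trial target} |
| $s_{k+1}=s_k+ds(s_k,\mu_{k+1})$ | {No damping} |
| If the test fails, choose $\mu_{k+1}$ again | {Test (4) or (5)} |
| **end for** | |

We call the resulting sequence a *run*. The test suggested in [12, Section 4], with $\theta=1/2$, is

$$\|F_{\mu_{k+1}}(s_{k+1})\|\le\theta\,\|F_{\mu_{k+1}}(s_k)\|.\tag{4}$$

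The alternative is to require, at every iterate,

$$\Phi_p(s,\mu):=\frac1\mu\left(\|r_D\|^2+\|r_P\|^2+\|ZX-\mu I\|_p^2\right)^{1/2}\le\beta.\tag{5}$$

The choice $p=2$ gives $\|F_\mu(s)\|\le\beta\mu$, a narrow neighbourhood. The choice $p=\infty$ gives a wide one. Neither test examines the signs of the eigenvalues of $X$ and $Z$.

It is convenient to vary the weight of the linear equations. For $t\ge0$ consider the following system in $ds$ and $w\in\mathbb R^m$, with $M$ given by (3):

$$\begin{aligned}&\mathcal A^*(dy)+dZ+r_D=-t^2(MX)_{\rm s},&&\mathcal A(dX)+r_P=-t^2w,\\ &\mathcal A((MX)_{\rm s})=0,&&\mathcal A^*(w)=(ZM)_{\rm s}.\end{aligned}\tag{6}$$

**Lemma 1.1** *At a regular point, (6) has a unique solution. It has the form $ds=-B_t(s)F_\nu(s)$, where $B_t(s)$ is a left inverse of $F'(s)$ that depends smoothly on $(s,\mathcal A,t)$. For $t>0$, the vector $t\,ds$ is the Gauss-Newton direction of the problem $(\mathcal A,tb,tC)$ at the point $ts$ with target $t^2\nu$.*

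**Proof.** The system is square. A solution of the homogeneous system has $M=Z\,dX+dZ\,X$ and

$$\|M\|^2=\langle (ZM)_{\rm s},dX\rangle+\langle (MX)_{\rm s},dZ\rangle=-t^2\left(\|w\|^2+\|(MX)_{\rm s}\|^2\right).$$

Thus $M=0$, $w=0$ and $F'(s)ds=0$, so $ds=0$. If the linearized equations are consistent, their solution solves (6) with $M=0$ and $w=0$. This gives the left inverse property. For $t>0$, (6) is the system of normal equations for the least squares problem with weight $1/t$ on the two linear blocks, which is the weight produced by the stated scaling. □

The case $t=1$ is the direction of [12]. We call the case $t=0$ the *projected direction*. With $L:=\ker\mathcal A$, at a linearly feasible point it minimizes $\|M\|$ over $L\times L^\perp$, and it is characterized by

$$dX\in L,\quad dZ\in L^\perp,\quad (MX)_{\rm s}\in L,\quad (ZM)_{\rm s}\in L^\perp.\tag{7}$$

For every $t$, at feasible and infeasible points alike, (6) gives

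$$\langle (MX)_{\rm s},(ZM)_{\rm s}\rangle=0.\tag{8}$$

## 2 Merit function and positive definiteness

This section describes what the two tests reveal about definiteness. We begin with (4). It fails on the problem of finding the smallest eigenvalue of a diagonal matrix.

**Theorem 2.1** *Let $\tau,\theta\in(0,1)$, let $a=(1+\tau)/2$, and let $\sqrt n\ge 50/(\theta\tau(1-\tau))$. The problem*

$$\min\{-aX_{11}\mid \operatorname{trace}X=n,\ X\in\mathbb S^n_+\}$$

*satisfies Assumptions 1.1. The run with $\mu_k=\tau^k$ that starts on the central path has regular iterates and passes (4) at every step. Its merit function tends to zero, and $X_k$ converges to a feasible point that maximizes the objective.*

**Proof.** The unique solution is $X=\operatorname{Diag}(n,0,\dots,0)$, $Z=\operatorname{Diag}(0,a,\dots,a)$, and the assumptions are clear. We show by induction that the iterates are linearly feasible and have the form

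$$X=\operatorname{Diag}(\xi,x,\dots,x),\qquad Z=\operatorname{Diag}(z-a,z,\dots,z),\qquad \langle X,Z\rangle=n\mu_k.$$

The last equation says that $z=\mu_k+a\xi/n$. Put

$$h=1-\tau,\qquad \kappa=\frac a{nh^2}\le\frac{\tau^2}{2500},\qquad w_k=\frac{h\xi_k}{\mu_k},\qquad \gamma_k=\frac{\mu_k-a}h.$$

Then $\gamma_0=\frac12$, $\gamma_1=-\frac12$, and $\gamma_k\le-\frac12-\tau$ for $k\ge2$. We include $|w_k|\le20/\tau$ in the induction, so that $\kappa|w_k|\le0.01$. The central point has the stated form, with $w_0(\frac12+\kappa w_0)=1$ and $0<w_0\le2$.

At the $k$th iterate $z=\mu_k(1+\kappa hw_k)>0$. An element of the kernel of $F'$ has $dZ=dz\,I$, and hence a diagonal $dX$. The trace of $Z\,dX+dZ\,X=0$ gives $dz=a\,d\xi/n$. Its first entry then gives $(\gamma_k+2\kappa\mu_kw_k)\,d\xi=0$. The coefficient has modulus at least $0.48$, so the iterate is regular.

On matrices of the stated form the linearized system is square. The step therefore solves it exactly, and preserves the form with $\mu_{k+1}$ in place of $\mu_k$. The first diagonal entry of the linearized equation reads

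$$w_{k+1}=\frac{1+(\mu_k/\tau)\,w_k(1+\kappa w_k)}{\gamma_k+2\kappa\mu_kw_k}.$$

Consequently $|w_1|\le7/\tau$, $|w_2|\le17/\tau$, and $|w_{k+1}|\le21.2/(0.48+\tau)\le20/\tau$ for $k\ge2$. This closes the induction.

Each step has $|d\xi|\le40\mu_k/(\tau h)$ and $|dz|\le1.02\,h\mu_k$. Therefore

$$\|F_{\mu_{k+1}}(s_{k+1})\|=|dz|\,|d\xi|\sqrt{\tfrac n{n-1}}\le\frac{50\mu_k^2}\tau,\qquad \|F_{\mu_{k+1}}(s_k)\|\ge\frac{\operatorname{trace}(Z_kX_k-\mu_{k+1}I)}{\sqrt n}=\sqrt n\,h\mu_k.$$

This proves (4). Finally $\xi_k\to0$, so $X_k\to\frac n{n-1}\operatorname{Diag}(0,1,\dots,1)$. □

The analysis of (5) requires estimates that do not depend on the condition number of $X$. The next lemma supplies them.

**Lemma 2.2** *Let $D\succ0$, $B\in\mathbb R^{n\times n}$, $Y=DBD^{-1}$ and $Y'=D^{-1}BD$. Then*

$$\|B_{\rm a}\|_4\le\|Y_{\rm a}\|_4+\|B_{\rm s}\|_2,\tag{9a}$$
$$\|Y_{\rm s}\|_p\le\|B_{\rm s}\|_p+\sqrt6\,\|Y_{\rm a}\|_4\qquad(4\le p\le\infty),\tag{9b}$$
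$$\|B_{\rm s}\|_\infty\le\tfrac12\|Y_{\rm s}+Y'_{\rm s}\|_\infty.\tag{9c}$$

**Proof.** We may take $D=\operatorname{Diag}(d_i)$. Let $\mathcal S$ and $\mathcal T$ multiply the $(i,j)$ entry of a matrix by, respectively,

$$\frac{2d_id_j}{d_i^2+d_j^2}\qquad\text{and}\qquad\frac{d_i^2-d_j^2}{d_i^2+d_j^2}.$$

The first array is positive semidefinite with unit diagonal, so $\mathcal S$ is a contraction in every Schatten norm [4]. The map $\mathcal T$ is a contraction in the Frobenius norm. Comparing entries gives

$$B_{\rm a}=\mathcal S(Y_{\rm a})-\mathcal T(B_{\rm s}),\qquad Y_{\rm s}=\mathcal S(B_{\rm s})+\mathcal T(Y_{\rm a}),\qquad 2B_{\rm s}=\mathcal S(Y_{\rm s}+Y'_{\rm s}).$$

This proves (9a) and (9c); the latter is the inequality of [5].

For (9b) we adapt the classical trace argument for triangular truncation [9]. Put $J=Y_{\rm a}$ and $W=\mathcal T(J)$, which is symmetric. Since $W+J=D\,\mathcal S(J)D^{-1}$ and $\mathcal S(J)$ is skew-symmetric,

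$$\operatorname{trace}(W+J)^4=\|\mathcal S(J)\|_4^4\le\|J\|_4^4=\operatorname{trace}J^4.$$

In the expansion of the left side, terms with an odd number of factors $J$ have trace zero. By Hölder's inequality,

$$\|W\|_4^4\le-4\operatorname{trace}(W^2J^2)-2\operatorname{trace}(WJWJ)\le6\|W\|_4^2\|J\|_4^2.$$

Hence $\|W\|_p\le\|W\|_4\le\sqrt6\|J\|_4$. □

We can now show that a step of any length between two points with small residual cannot cross the boundary of the cone.

**Theorem 2.3** *Suppose that $\mathcal A$ is onto, $X,Z\succ0$ and $0<\nu\le\mu$. Let $s_+=s+ds(s,\nu)$. If*

$$\|ZX-\mu I\|_4\le\frac\mu{20}\qquad\text{and}\qquad\|Z_+X_+-\nu I\|_\infty<\nu,$$

*then $X_+,Z_+\succ0$.*

**Proof.** We use only (3) and (8). Dividing $Z,dZ,M,\nu$ by $\mu$, we may suppose $\mu=1$. Define

$$E=X^{1/2}ZX^{1/2}-I,\qquad U=X^{-1/2}dX\,X^{-1/2},\qquad V=X^{1/2}dZ\,X^{1/2},\qquad u=\|U\|_\infty,$$

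and $P=X^{-1/2}MX^{1/2}$, $Q=X^{1/2}MX^{-1/2}=XPX^{-1}$. The symmetric matrix $E$ is similar to $ZX-I$, so $\|E\|_4^4=\operatorname{trace}(ZX-I)^4\le20^{-4}$. Equation (3) becomes

$$Q=(I+E)U+V+E+(1-\nu)I,\tag{10}$$

whence $\|Q_{\rm a}\|_4\le u/20$.

We first bound the residual in terms of $u$. Equation (8) is equivalent to

$$\operatorname{trace}(P_{\rm s}(I+E)P_{\rm s})=-\operatorname{trace}(P_{\rm s}EP_{\rm a}).$$

By Hölder's inequality and (9a),

$$\tfrac{19}{20}\|P_{\rm s}\|_2\le\|E\|_4\|P_{\rm a}\|_4\le\tfrac1{20}\left(\tfrac u{20}+\|P_{\rm s}\|_2\right).$$

Together with (9b) and (9c), this yields

$$\|P_{\rm s}\|_2\le\frac u{360},\qquad\|Q_{\rm s}\|_4\le0.13u,\qquad\|M_{\rm s}\|_\infty\le0.07u.\tag{11}$$

Next we bound $u$. The symmetric part of (10) gives

$$V=-U-(1-\nu)I+T,\qquad T:=Q_{\rm s}-(EU)_{\rm s}-E,\qquad\|T\|_4\le0.18u+0.05.$$

In particular $(VU)_{\rm a}=(TU)_{\rm a}$. Put $E_+=Z_+X_+-\nu I$. Then $dZ\,dX=E_+-M$, so $VU=X^{1/2}(E_+-M)X^{-1/2}$. Inequality (9b) now shows that

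$$\begin{aligned}u^2-(1-\nu)u&\le\|U^2+(1-\nu)U\|_\infty\\&\le\nu+0.07u+(1+\sqrt6)\|T\|_4\,u\\&\le\nu+0.25u+0.63u^2.\end{aligned}$$

If $u\ge1$, it follows that $0.37u^2\le1.25u$. Hence $u<4$ in all cases, and $\|M_{\rm s}\|_\infty\le0.28$.

Finally, for $0\le\alpha\le1$,

$$(Z+\alpha\,dZ)(X+\alpha\,dX)=(1-\alpha)(ZX+\alpha M)+\alpha(\nu I+\alpha E_+).\tag{12}$$

Both matrices in parentheses on the right have positive definite symmetric part. So the two factors on the left are nonsingular for all $\alpha\in[0,1]$, and they remain positive definite. □

We shall also need the local argument of [12, Theorem 2.7], in a form that applies to any regular curve of zeros, positive definite or not.

**Lemma 2.4** *Let the data and the parameter $t$ of (6) range over a compact set. Let $s(\mu)$, $0\le\mu\le\bar\mu$, be regular zeros of $F_\mu$, continuous jointly in $\mu$ and these parameters. For every sufficiently small $\eta>0$ there is a $\tau_0\in[\frac12,1)$, independent of the parameters, with the following property. If $\|s-s(\mu)\|\le\eta\mu$ and $\tau_0\le\tau\le1$, then the full step (6) with target $\tau\mu$ satisfies $\|s_+-s(\tau\mu)\|\le\eta\tau\mu$.*

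**Proof.** The left inverses $B_t$ are bounded near the curves. Since $F_\mu$ is quadratic, $F'$ at the midpoint of $s(\mu)$ and $s(\mu')$ maps $s(\mu)-s(\mu')$ to $(0,0,(\mu-\mu')I)$. The curves are therefore uniformly Lipschitz, and for $\tau_0$ near $1$ we have $\|s-s(\tau\mu)\|\le2\eta\mu$. Writing $s(\tau\mu)=(X_*,y_*,Z_*)$,

$$s_+-s(\tau\mu)=B_t(s)\big(0,0,(Z-Z_*)(X-X_*)\big)=O(\eta^2\mu^2).$$

For small $\eta$ this has norm at most $\eta\mu/2$. □

**Corollary 2.5** *Let Assumptions 1.1 hold and let $1\le p\le4$. A run with $\mu_k\to0$ and $\Phi_p(s_k,\mu_k)\le1/20$ for all $k\ge0$ has positive definite iterates and converges to the optimal solution. From a point of the central path, every fixed ratio $\mu_{k+1}/\mu_k=\tau<1$ close enough to $1$ gives such a run.*

**Proof.** Definiteness follows from Theorem 2.3 by induction. For a strictly feasible pair $X^\circ,Z^\circ$, the bounds on $r_D,r_P$ give $\langle X_k-X^\circ,Z_k-Z^\circ\rangle=O(\mu_k)(1+\|X_k\|+\|Z_k\|)$. Hence

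$$\langle X_k,Z^\circ\rangle+\langle X^\circ,Z_k\rangle\le O(1)+O(\mu_k)(\|X_k\|+\|Z_k\|),$$

and the run is bounded. Its accumulation points are positive semidefinite zeros of $F_0$, so they are optimal. The last claim is Lemma 2.4 applied to the central path. □

This repairs the scheme of [12]. One guesses $\tau$, and restarts from the central starting point with $1-\tau$ halved whenever (5) fails. There are finitely many restarts, and no singular value is needed.

## 3 Failure in wider neighbourhoods

We now show that the exponent $4$ is best possible, and then turn to damped steps. Both examples are built for the projected direction and transferred to the direction of [12] by Lemma 1.1. We omit $y$, and give the first row and column the index $0$.

We use one observation repeatedly. Suppose $L$, $X$ and $Z$ are invariant under sign changes of the blocks of a partition and under permutations of identical blocks. By uniqueness, the projected direction has the same invariance, so it is block diagonal with identical blocks.

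**Theorem 3.1** *Let $4<p\le\infty$ and $\beta>0$. There are a problem satisfying Assumptions 1.1, a strictly feasible $s_0$, and targets $\mu_k\to0$ for which the run has regular iterates, satisfies $\Phi_p(s_k,\mu_k)\le\beta$ for all $k\ge0$, and converges to a regular zero of $F_0$ with $X$ indefinite.*

**Proof.** We may assume $\beta<1$. The proof has five parts.

*1. The problem.* Let $0<h<1/8$, $K=9/(4h)$ and $\bar\mu=\frac14-h$. For a large integer $N$ put $\varepsilon=N^{-c}$, where $2/p<c<1/2$. This is where $p>4$ is used: as $N\to\infty$,

$$\varepsilon\to0,\qquad\delta:=\frac1{N\varepsilon^2}\to0,\qquad N^{1/p}\sqrt\varepsilon\to0.\tag{13}$$

Let $n=3N+1$. Partition the indices into one scalar block, $N$ blocks of order two, and $N$ further scalar blocks. Call the first index of each block of order two *frozen*, and constrain the frozen rows of $X$ to equal those of $I$. Denote the other diagonal entries by $\xi,x_1,\dots,x_N,u_1,\dots,u_N$. We minimize $\sum_j(x_j+u_j)$ under one more constraint,

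$$\xi=\tfrac74+K(\bar u-\tfrac14)-\frac{\bar x-\bar u}\varepsilon,\tag{14}$$

where $\bar x,\bar u$ are averages. With $\kappa=1+K\varepsilon$, the invariant linearly feasible points have the blocks

$$X:\ \ \xi,\ \begin{bmatrix}1&0\\0&x\end{bmatrix},\ u;\qquad Z:\ \ \zeta,\ \begin{bmatrix}w&e\\e&z\end{bmatrix},\ v;\qquad z=1+\delta\varepsilon\zeta,\quad v=1-\delta\varepsilon\kappa\zeta.$$

Such a point is regular if $\xi\zeta>0$ and the other blocks are positive definite. Indeed, a kernel element satisfies $\zeta\,dX_{0j}+dZ_{0j}X_{jj}=0$ for $j\ne0$. The constraints annihilate one of the two terms, so both vanish. Then (2) is a sum of nonnegative terms and forces $dX=0$.

*2. The step.* Write $x=u+\varepsilon q$ and $e^2=\varepsilon\lambda$. In a block of order two,

$$M=\begin{bmatrix}w_+-\nu&e\,dx+xe_+\\e_+&z\,dx+xz_+-\nu\end{bmatrix}.$$

Minimizing over the free entries gives $w_+=\nu$ and $e_+=-ex\,dx/(1+x^2)$. Define

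$$f_0=\zeta\,d\xi+\xi\zeta_+-\nu,\qquad\varepsilon f_1=z\,dx+xz_+-\nu,\qquad\varepsilon f_2=v\,du+uv_+-\nu.$$

It remains to minimize $f_0^2+(f_1^2+f_2^2)/\delta+N\varepsilon\lambda\,dx^2/(1+x^2)$ over $dx,du,\zeta_+$. The optimality conditions are

$$zf_1+\frac{\lambda\,dx}{1+x^2}=\delta\zeta f_0,\qquad vf_2=-\delta\kappa\zeta f_0,\qquad\xi f_0=\kappa uf_2-xf_1.$$

We adjoin the definitions of $f_0$ and $f_2$, together with

$$f_1-f_2=q_++\delta(\zeta\,dx+x\zeta_+)+\delta\kappa(\zeta\,du+u\zeta_+),$$

and substitute $dx=du+\varepsilon\,dq$ and $d\xi=K\,du-dq$. This gives six linear equations in $u_+,q_+,\zeta_+,f_0,f_1,f_2$, with coefficients that are smooth at $\varepsilon=\delta=0$. There, provided $\xi\ne0$, they have a unique solution, and the step is

$$u_+=\nu,\qquad q_+=\frac{\lambda(u-\nu)}{1+u^2},\qquad\lambda_+=\frac{\lambda u^2(u-\nu)^2}{(1+u^2)^2},\qquad\zeta_+=\frac{\nu-\zeta\,d\xi}\xi-\frac{uq_+}{\xi^2}.\tag{15}$$

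Thus the step map on $(u,q,\lambda,\zeta)$ tends to (15) as $N\to\infty$, together with its derivatives, on compact subsets of $\{\xi\ne0\}$. Moreover $u_+=\nu+O(\varepsilon)$ on such sets.

*3. A false branch.* For $0\le\mu\le\bar\mu$, set $e=0$, $w=\mu$, $x=\mu/z$ and $u=\mu/v$. Then $q=-\mu\delta(1+\kappa)\zeta/(zv)$, and $F_\mu=0$ reduces to the scalar equation $\xi\zeta=\mu$. In the limit this equation is

$$\left(\tfrac74+K(\mu-\tfrac14)\right)\zeta=\mu,$$

with coefficient at most $-\frac12$. For large $N$ the implicit function theorem gives a curve $s(\mu)$ of zeros with $\xi<0$.

Part 1 shows that $s(\mu)$ is regular for $\mu>0$. At $\mu=0$ we have $\zeta=0$. For a kernel element, the frozen columns and the $(0,0)$ entry of $Z\,dX+dZ\,X=0$ give $dZ=0$. Then $Z\,dX=0$ and the constraints give $dX=0$. So $s(0)$ is regular as well.

*4. The jump.* Start with $\mu_0=1$, $u=w=\zeta=1$ and $\lambda=6$, and choose $q$ so that $\xi=1$. For large $N$ this point is strictly feasible. Use the targets $\frac14,\bar\mu,\bar\mu,\dots$. Under (15), the first step gives

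$$u=\tfrac14,\qquad q=\tfrac94,\qquad\lambda=\tfrac{27}{32},\qquad\xi=\zeta=-\tfrac12.$$

The second and third steps give $\xi=-\frac12+O(h)$ and $\zeta=-\frac12+O(h)$. The fourth reaches the fixed point $(u,q,\lambda,\zeta)=(\bar\mu,0,0,-2\bar\mu)$. Fix $h$ so small that $|\xi_k\zeta_k/\mu_k-1|<\beta/4$ along this orbit.

For the target $\bar\mu$, the third iterate of (15) is constant near the fixed point. For large $N$, the third iterate of the actual map is therefore a contraction of a small ball about that point. The actual orbit enters this ball, which also contains $s(\bar\mu)$. So the orbit converges to $s(\bar\mu)$ and stays uniformly close to the limiting orbit. All blocks of $Z_kX_k-\mu_kI$ other than the first are $O(\sqrt\varepsilon)$. By (13), we can fix $N$ so that every iterate is regular and

$$\|Z_kX_k-\mu_kI\|_p<\beta\mu_k/2.$$

*5. The assumptions and the direction of [12].* Lower the cost of $u_1$, and the corresponding entry of $Z_0$, by a small $\omega>0$. Let $X^*$ be the diagonal feasible matrix whose only nonzero unfrozen entry is $u_1$; this entry is positive because $K>7$. Let $Z^*$ have zero frozen rows, with $\zeta>0$ chosen to annihilate the entry corresponding to $u_1$. This pair is optimal and strictly complementary. Complementarity with it determines any optimal pair, so Assumptions 1.1 hold.

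The scalar equation of part 3 shows that the regular curve $s(\mu)$ persists for small $\omega\ge0$. Apply Lemma 2.4 to these curves, with $0\le t\le1$ and with $\eta$ so small that $\|s-s(\mu)\|\le\eta\mu$ implies $\|ZX-\mu I\|_p\le\beta\mu/2$. Some iterate of part 4 is at distance less than $\eta\bar\mu$ from $s(\bar\mu)$. By Lemma 1.1, the finitely many steps leading to it keep their properties for small $\omega,t>0$. From that iterate on, reduce the target by the factor $\tau_0$ at each step. The run converges to $s(0)$.

By (6), the linear residuals of the iterates are $O(t^2\mu_k)$, uniformly in $k$. After the scaling of Lemma 1.1 they contribute $O(t)$ to $\Phi_p$, so a small $t$ completes the proof. □

The same example gives the order of the largest safe radius in each dimension.

**Corollary 3.2** *Let $4\le p\le\infty$. A step of Algorithm 1 from a positive definite point preserves positive definiteness if $\Phi_p\le n^{1/p-1/4}/20$ at both ends. There is an absolute constant $c$ such that this statement is false for the radius $c\,n^{1/p-1/4}$, for all large $n\equiv1\pmod3$.*

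**Proof.** The first claim follows from Theorem 2.3 and $\|B\|_4\le n^{1/4-1/p}\|B\|_p$. For the second, fix $h$ and let the initial $\lambda$ vary in $[5,7]$. The first step of (15) gives $\xi=\frac74-\frac{3\lambda}8<0$ and $\zeta=-\frac12$, so $\xi\zeta$ ranges over $[\frac1{16},\frac7{16}]$. Now fix a small $\delta$ and take $\varepsilon=(\delta N)^{-1/2}$. By continuity, some $\lambda$ gives $\xi_1<0$ and $\xi_1\zeta_1=\frac14$ exactly. At both ends of the step, $\Phi_p=O(N^{1/p}\sqrt\varepsilon)=O(n^{1/p-1/4})$. Finally take $\omega$ and $t$ small, as before. □

To treat arbitrary step lengths, we first construct a small problem in which the residual $M$ can be observed independently of the step.

**Lemma 3.3** *Let $0<\tau<1$, $\beta>0$ and $\nu_*=(1+\tau)/2$. There is a problem of order six with central point $X=Z=I$ such that the full step with target $\tau$ reaches a strictly feasible $\hat s$ with $\Phi_\infty(\hat s,\tau)<\beta$. Moreover, for all real $a,c$ there is a linear functional $\ell$ with $\ell(\hat X-I)=0$ such that, for every target $\nu$, the projected direction at $\hat s$ satisfies*

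$$\ell(dX)=a(\nu_*-\nu),\qquad\ell((M\hat X)_{\rm s})=-c(\nu_*-\nu).$$

**Proof.** Choose $l_1>0>l_2$ with $l_1^2+l_2^2=1$ and with $\epsilon=l_1+l_2>0$ small. Let $\Lambda$ be the span of $(l_1,l_2,0)$ and $(0,0,1)$. Consider the linear program with $x\in\mathbf 1+\Lambda$ and $z\in\mathbf 1+\Lambda^\perp$. Its Newton step from $x=z=\mathbf 1$ with target $\tau$ is

$$\Delta x=(\tau-1)(\epsilon l_1,\epsilon l_2,1),\qquad\Delta z=(\tau-1)\mathbf 1-\Delta x.$$

The new point is positive, with $\hat x_3\hat z_3=\tau$ and $\hat x_i\hat z_i=\tau+(1-\tau)^2\epsilon l_i(1-\epsilon l_i)$ for $i=1,2$. All three products are $\tau+O(\epsilon)$, and

$$\hat x_1\hat z_1\ne\hat x_2\hat z_2.\tag{16}$$

Let $d(\nu)$ be the primal part of the Newton direction at $(\hat x,\hat z)$. Substitution shows that the direction for the target $\nu_*$ is $-\frac12(\Delta x,\Delta z)$. The third entry of $d(\tau)$ is zero. If $d(\tau)$ were zero, dual feasibility would require

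$$\epsilon=\sum_{i=1}^2\frac{\tau l_i}{\hat x_i}=\epsilon\tau\,(2-\tau+O(\epsilon)),$$

which is false for small $\epsilon$. So $\Delta x$ and $d(\tau)$ form a basis of $\Lambda$. Choose a linear $g$ with $g(\Delta x)=0$ and $g(d(\tau))=1$.

For our problem take $C=I$, $b=\mathcal A(I)$ and $L=L_1\oplus L_2$, where

$$L_1=\{\operatorname{Diag}(x)+g(x)(e_1e_2^t+e_2e_1^t)\mid x\in\Lambda\},\qquad L_2=\{\operatorname{Diag}(x)\mid x\in\Lambda\}.$$

The projected direction decouples. In both summands the first step is the diagonal step above. At $\hat s$, the second summand has $dX=\operatorname{Diag}(d(\nu))$ and $M=0$. In the first summand, $dX$ and $M$ are affine in $\nu$, and at $\nu_*$ they equal $-\frac12\operatorname{Diag}(\Delta x)$ and $0$.

We claim that $(M\hat X)_{\rm s}\ne0$ in the first summand when $\nu=\tau$. Suppose not. Then $M$ has zero diagonal. Since $(\hat ZM)_{\rm s}\perp L_1$, the $(1,2)$ entry of $(\hat ZM)_{\rm s}$ vanishes, as does that of $(M\hat X)_{\rm s}$. By (16), $M_{12}=M_{21}=0$. But

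$$M_{12}=\hat z_1dX_{12}+\hat x_2dZ_{12},\qquad M_{21}=\hat z_2dX_{12}+\hat x_1dZ_{12},$$

so (16) gives $dX_{12}=dZ_{12}=0$. The diagonal of the direction then solves the Newton system of the linear program. Thus $dX_{12}=g(d(\tau))=1$, a contradiction.

Choose $\ell$ on the first summand so that $\ell((M\hat X)_{\rm s})=-c(\nu_*-\tau)$ at $\nu=\tau$. Then choose its values on the basis $\Delta x,d(\tau)$ of the second summand so that $\ell(\hat X-I)=0$ and $\ell(dX)=a(\nu_*-\tau)$ at $\nu=\tau$. The required identities hold at $\tau$ and at $\nu_*$, hence for all $\nu$. □

We now present the last main result. Condition (18) below holds for positive definite iterates. It also holds for iterates of any inertia that satisfy $\|ZX-\mu I\|_\infty\le\mu$ for some $\mu$.

**Theorem 3.4** *Let $\tau,\beta,\eta\in(0,1)$. There are a problem satisfying Assumptions 1.1 and a $\mu_0>0$ with the following properties, where $\mu_1=\tau\mu_0$.*

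1. *The full step from the central point $s_{\mu_0}$ with target $\mu_1$ reaches a strictly feasible $s_1$ with $\Phi_\infty(s_1,\mu_1)\le\beta$ and $\langle X_1,Z_1\rangle=n\mu_1$.*

2. *Consider any sequence*

$$s_{k+1}=s_k+\alpha_k\,ds(s_k,\nu_k),\qquad\alpha_k\ge0,\qquad0\le\nu_k\le\max\{\mu_1,\langle X_k,Z_k\rangle/n\}\qquad(k\ge1)\tag{17}$$

*in which every iterate satisfies*

$$Z_k\succeq0\quad\text{or}\quad Z_kX_k+X_kZ_k\succeq0.\tag{18}$$

*Then all its iterates are regular, $\sum_k\alpha_k\le\eta$, and $\langle X_k,Z_k\rangle\ge(1-\eta)\,n\mu_1$ for all $k$.*

**Proof.** We may assume that $\bar\nu:=(1+\eta)\tau<\nu_*$. The proof has three parts.

*1. The problem.* In Lemma 3.3 take $c$ large and $a>0$ small, and write $\ell=\langle D,\cdot\rangle$. There are then $\rho,\Gamma>0$ such that every linearly feasible pair $\sigma$ within $\rho$ of $\hat\sigma=(\hat X,\hat Z)$ is positive definite, has $|\langle X,Z\rangle/6-\tau|\le\eta\tau/2$, and has projected directions satisfying

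$$\ell((MX)_{\rm s})\le-1,\qquad0<\ell(dX)\le\tfrac1{100},\qquad\|d\sigma\|<\Gamma\qquad(0\le\nu\le\bar\nu).$$

Fix $K\ge\max\{10,\,6\Gamma/\rho,\,3/\eta\}$. Consider the problem of order $n=6N+1$ with $C=I$ and the constraints

$$X=\operatorname{Diag}(\xi,X^{(1)},\dots,X^{(N)}),\qquad X^{(j)}\in I+L,\qquad\xi=1+\frac KN\sum_{j=1}^N\ell(X^{(j)}-I).$$

Its central point for $\mu=1$ is $X=Z=I$. Let $\mathcal V$ be the affine space of linearly feasible points that are block diagonal with $N$ identical blocks. On the whole space define the affine functions

$$\xi=X_{00},\qquad\zeta=Z_{00},\qquad\sigma=\left(X^{(1)},\ Z^{(1)}+\tfrac KN(\zeta-1)D\right).$$

On $\mathcal V$, the pair $\sigma$ is linearly feasible for the small problem, and $(\sigma,\zeta)$ are coordinates. For $\kappa\ge0$ define the compact set

$$\Omega_\kappa=\left\{s\ \middle|\ \operatorname{dist}(s,\mathcal V)\le\kappa,\ \ \|\sigma-\hat\sigma\|\le\rho,\ \ |\xi-1|\le\tfrac14,\ \ -\kappa\le\zeta\le1\right\}.$$

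For large $N$, all points of $\Omega_0$ are regular, including those with $\zeta=0$. Indeed, (2) forces every $dX^{(j)}$ to vanish, and then $d\xi=0$.

*2. The direction.* At regular points of $\mathcal V$ the projected direction is parallel to $\mathcal V$. Dropping the block superscripts, (7) becomes

$$dX\in L,\qquad dZ+\tfrac KN\,d\zeta\,D\in L^\perp,\qquad(MX)_{\rm s}\in L,\qquad(ZM)_{\rm s}+\tfrac KN\zeta fD\in L^\perp,$$

$$d\xi=K\ell(dX),\qquad\xi f=K\ell((MX)_{\rm s}),\qquad f:=\zeta\,d\xi+\xi\,d\zeta+\xi\zeta-\nu.$$

When $1/N=0$ this square system is nonsingular. Its solution is the projected direction of the small problem, together with

$$d\zeta=\frac{\nu-\zeta\,d\xi}\xi-\zeta+\frac{K\ell((MX)_{\rm s})}{\xi^2}.$$

On $\Omega_0$ the right side is at most $\frac43-\frac{16}{25}K<-K/2$. Hence, for large $N$,

$$d\zeta<-\frac K2,\qquad0<d\xi<\frac K{50},\qquad\|d\sigma\|<\Gamma,\qquad\left|\frac{\langle X,Z\rangle}n-\tau\right|<\eta\tau\tag{19}$$

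throughout $\Omega_0\times[0,\bar\nu]$. The same system shows that the first step from the central point tends to $\sigma=\hat\sigma$, $\xi=1$, $\zeta=\tau$. Fix $N$ so large that (19) holds and

$$\|\sigma_1-\hat\sigma\|<\rho/2,\qquad|\xi_1-1|<\tfrac18,\qquad0<\zeta_1<1,\qquad\Phi_\infty(s_1,\tau)<\beta.\tag{20}$$

For almost all data, optimal solutions are nondegenerate and strictly complementary, and hence unique [1]. Strict feasibility and surjectivity are open conditions. So, for any small $\omega>0$, we can perturb the data by at most $\omega$ to obtain Assumptions 1.1. We also replace the projected direction by (6) with $t=\omega$. The sets $\mathcal V$ and $\Omega_\kappa$ are left unchanged.

By compactness and Lemma 1.1, there is a $\kappa\in(0,\frac12)$ such that regularity and (19) hold on $\Omega_\kappa$, uniformly for all small $\omega$. By smoothness, the component of the direction normal to $\mathcal V$ is

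$$O(\operatorname{dist}(s,\mathcal V)+\omega)\tag{21}$$

on this set. The central point and $s_1$ move by $O(\omega)$, so (20) persists. At a central point the linearized system is consistent, since its last block is equivalent to the symmetric equation $dZ=(\nu-\mu)X^{-1}-\mu X^{-1}dX\,X^{-1}$. Thus $s_1$ is strictly feasible and has gap $n\tau$.

*3. The trap.* We prove by induction that $s_k\in\Omega_\kappa$ and $\sum_{j<k}\alpha_j\le3/K$. Suppose this holds up to $k$. By (19), the targets used so far, including $\nu_k$, are at most $\bar\nu$. By (21) and the discrete Gronwall inequality, $\operatorname{dist}(s_k,\mathcal V)=O(\omega)$. Here and below, constants do not depend on $k$, $\omega$ or the sequence.

It follows that the off-diagonal entries in row $0$ of $X_{k+1}$ and $Z_{k+1}$ are $O(\omega)(1+\alpha_k)$. Also $\xi_{k+1}\ge c_1(1+\alpha_k)$ for some $c_1>0$. If $\zeta_{k+1}<-\kappa$, then for some $c_2>0$,

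$$-\zeta_{k+1}\ge\max\{\kappa,\ K\alpha_k/2-1\}\ge c_2(1+\alpha_k).$$

For small $\omega$, the $(0,0)$ entries of $Z_{k+1}$ and $Z_{k+1}X_{k+1}$ would both be negative, contrary to (18).

Therefore $\zeta_{k+1}\ge-\kappa$. Summing the first inequality of (19) gives $\sum_{j\le k}\alpha_j\le2(1+\kappa)/K\le3/K$. Since $s_1$, the variable $\xi$ has therefore moved by at most $3/50$, and $\sigma$ by at most $\rho/2$. The distance to $\mathcal V$ is still $O(\omega)$, which is below $\kappa$ for small $\omega$. With (20), this gives $s_{k+1}\in\Omega_\kappa$.

The bound on the gap is the last inequality of (19). Scaling as in Lemma 1.1 gives the theorem for the Gauss-Newton direction, with $\mu_0=t^2$. □

## 4 Towards a convergent long-step algorithm

The usual long-step algorithm fixes a centering parameter $\tau$, aims at $\tau\langle X,Z\rangle/n$, and takes the longest step $\alpha\le1$ that stays in a wide neighbourhood. With the directions of the commutative class it is polynomial [14]. With the Gauss-Newton direction, on the problem of Theorem 3.4, it accepts the full first step and then jams. No other choice of the later step lengths rescues it.

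To our knowledge, these failures and the threshold $p=4$ are new. A version of the direction that uses a local norm has a polynomial analysis [7]. Projected Gauss-Newton methods have been used for facial reduction [15], where convergence was left unproved, and for quantum key rates [10]. Smoothing methods also dispense with interior iterates, and one is now known to be polynomial [6], but their equations have no indefinite solutions. The short-step theorem of [12] is not contradicted by our examples.

Several ingredients are borrowed. Jumping between solution curves is a familiar hazard of continuation methods; see [3]. Keeping a step positive by bounding the complementarity products along it is standard in linear programming [13]. When $M_{\rm s}=0$, as for linear programs and for the direction of [2], identity (12) alone shows that the spectral norm test is safe for every $\beta<1$. The exponent $4$ therefore comes from the least squares residual. Repetition of constraints was used to steer the central path in [8]. Theorem 3.4 is in the spirit of the example of Wächter and Biegler [16], which defeats a whole class of interior methods on a nonconvex problem from an infeasible start. Here the problem is convex and the start is on the central path.

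The results have limits. Corollary 2.5 gives no iteration bound, and the constant $1/20$ has not been optimized. The examples of Section 3 have large order, and their data $b,C$ are scaled to be small. The run in Theorem 3.1 starts off the central path and uses targets of our choosing. Theorem 3.4 does not cover algorithms that add correction terms to the right-hand side, return to earlier iterates, or reject the first step by a stricter test. Some bound on its targets is also necessary: the target $(\mu_0+\mu_1)/2$ with step length $2$ leads from $s_1$ back to $s_{\mu_0}$. A convergent long-step algorithm must therefore avoid $s_1$ or depart from (17) or (18). We do not know the smallest $p$ for which jamming points exist with $\Phi_p$ arbitrarily small.
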